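# Beyond $\ell_p$: Testing, Learning, and the Square-Root Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $1<p<2$ and $q=p/(p-1)$. Waggoner showed that, in the worst case over support sizes, learning a discrete distribution to $\ell_p$ error $\epsilon$ takes $\Theta(\epsilon^{-q})$ samples. Testing uniformity takes the square root of this, or $\epsilon^{-2}$ if that is larger. We ask what property of $\ell_p$ produces the square root.

We give each outcome an arbitrary vector in the unit ball of a norm, and compare distributions through their mean vectors. Over $p$-convex, $r$-concave lattice norms, learning still takes $\Theta(\epsilon^{-q})$ samples. Identity testing and closeness testing take, respectively,
$$\Theta\Big(\epsilon^{-\max\{2,\ \frac q2,\ \frac{qr}{q+r}\}}\Big)\qquad\text{and}\qquad\Theta\Big(\epsilon^{-\max\{2,\ \frac{2q}3,\ \frac{2qr}{q+2r}\}}\Big)$$
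samples. The bounds have no logarithmic factors and no dependence on support size or dimension. Thus convexity sets the cost of learning, while concavity sets the saving from testing. The square-root law holds for all $r\le q$, and also for Schatten norms. As $r$ grows, testing becomes nearly as hard as learning.

## 1. Introduction

Why is it cheaper to test a distribution than to learn it? In $\ell_1$ distance the usual answer is the birthday paradox. On $n$ outcomes, repeated samples appear after $\sqrt n$ draws, long before the $n$ draws needed for learning [13].

Waggoner [17] found the same square root in a setting where $n$ plays no role. For $1<p<2$, the worst-case cost of $\ell_p$ learning is $n^*=\epsilon^{-q}$, and that of uniformity testing is $\max\{\sqrt{n^*},\epsilon^{-2}\}$. We call this relation the *square-root law*. It led him to view $n^*$ as an apparent support size. It also gives a threshold at $p=4/3$, from which point on every die is as easy to test as a coin.

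These results use two things at once: the geometry of $\ell_p$, and the fact that different outcomes occupy different coordinates. This paper asks which of them is responsible. Do the square-root law and the threshold $4/3$ survive when outcomes overlap arbitrarily? Do they hold in other norms with the same cost of learning?

### 1.1 Motivations for General Norms

First, an outcome often contributes to many statistics. A user contributes a table of activity counts, and a shuffle contributes a permutation matrix. One may want to know whether the average table has moved in a mixed row-and-column norm or a Schatten norm, with no assumption on how its entries depend on each other.

Second, for distances defined by general families of statistics, known bounds place testing between the cost of uniform convergence and its square root [5]. We locate the answer exactly for large classes of norms, and find that all the intermediate exponents occur.

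### 1.2 Organization

Section 2 states the results. Sections 3 and 4 give the testers and the lower bounds, Section 5 treats learning, and Section 6 discusses prior and future work. Proofs not given in the body are in the appendix.

## 2. Summary and Key Themes

We are given a finite-dimensional normed space and vectors $\phi_1,\dots,\phi_n$ in its unit ball. For $v\in\mathbb R^n$ write $\Phi v=\sum_jv_j\phi_j$. The distance between distributions $A$ and $B$ on $[n]$ is $\|\Phi(A-B)\|$. The standard basis of $\ell_p^n$ gives the setting of [17].

**Identity testing:** Given $B$ and samples from $A$, accept if $A=B$ and reject if the distance is at least $\epsilon$. Uniformity testing is the case of uniform $B$.

**Closeness testing:** Do the same when $B$ is also available only through samples.

**Learning:** Given samples from $A$, output a distribution within distance $\epsilon$ of it.

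Each algorithm must succeed with probability $2/3$.

A norm on $\mathbb R^d$ is a *lattice norm* if $|x|\le|y|$ implies $\|x\|\le\|y\|$. Absolute values, products, powers and inequalities of vectors are always coordinatewise. A lattice norm is *$p$-convex* and *$r$-concave* if every finite family of vectors satisfies
$$\Big\|\big(\textstyle\sum_l|x_l|^p\big)^{1/p}\Big\|\le\big(\sum_l\|x_l\|^p\big)^{1/p},\qquad\Big\|\big(\sum_l|x_l|^r\big)^{1/r}\Big\|\ge\big(\sum_l\|x_l\|^r\big)^{1/r}.$$
No symmetry among coordinates is assumed. For $p\le r$, examples include $\ell_p$ and the mixed norm $\ell_p(\ell_r)$ of a matrix, which is the $\ell_p$ norm of the $\ell_r$ norms of its rows.

**Summary Theorem 1.** *Fix $1<p<2\le r<\infty$ and let $q=p/(p-1)$. Take the worst case over support sizes, dimensions, vectors $\phi_j$, and norms in a given row of Table 1. As $\epsilon\to0$, the sample complexity is $\Theta(\epsilon^{-e})$, where $e$ is the table entry and the constants depend only on $p$ and $r$. In the lattice rows, $\ell_p(\ell_r)$ is a worst case. The identity lower bounds hold for uniformity testing.*

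| Norms | Learning | Closeness | Identity |
|---|---|---|---|
| $p$-convex, $r$-concave, $r\le q$ | $q$ | $\max\{2,\frac{2q}3\}$ | $\max\{2,\frac q2\}$ |
| $p$-convex, $r$-concave, $r\ge q$ | $q$ | $\max\{2,\frac{2qr}{q+2r}\}$ | $\max\{2,\frac{qr}{q+r}\}$ |
| Schatten-$p$ | $q$ | $\max\{2,\frac{2q}3\}$ | $\max\{2,\frac q2\}$ |

*Table 1. Exponents of $1/\epsilon$, necessary and sufficient.*

### 2.1 Three apparent support sizes

Throughout, $s=\max\{q,r\}$. For a sample budget $m$, set
$$\Lambda=m\ \text{ for identity testing},\qquad\Lambda=\sqrt m\ \text{ for closeness testing}.$$
The lattice results say that the smallest testable distance has order
$$m^{-1/2}+m^{-1/q}\Lambda^{-1/s}.\tag{1}$$
The first term comes from a coin. The second is the learning error $m^{-1/q}$ multiplied by a saving that depends on concavity.

In $\ell_1$ at constant distance, learning, closeness and identity cost $n$, $n^{2/3}$ and $n^{1/2}$. Setting the coin term aside, Table 1 assigns these problems the apparent support sizes
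$$\epsilon^{-q},\qquad\epsilon^{-3qs/(q+2s)},\qquad\epsilon^{-2qs/(q+s)}.$$
These agree exactly when $r\le q$. Beyond that point, testers face a larger apparent support than learners do.

### 2.2 When every die is a coin

**Summary Theorem 2.** *For $p,r$ as above, identity is testable with $O(\epsilon^{-2})$ samples in all $p$-convex, $r$-concave norms if and only if*
$$p\ge\max\Big\{\frac43,\frac{2r}{r+2}\Big\}.$$
*For closeness, the condition is $p\ge\max\{\frac32,\frac{2r}{r+1}\}$.*

This follows from Table 1, and includes the boundary cases. For example, learning costs $\epsilon^{-4}$ in both $\ell_{4/3}(\ell_4)$ and $\ell_{4/3}(\ell_{12})$. Uniformity testing costs $\epsilon^{-2}$ in the first and $\epsilon^{-3}$ in the second.

## 3. Testing in Interpolated Norms

We begin with norms that lie a fixed fraction of the way from an arbitrary norm to a Euclidean one.

Call a function *admissible* if it is bounded and continuous on the strip $0\le\operatorname{Re}\xi\le1$ and analytic inside. For norms $X_0,X_1$ on $\mathbb C^d$ and $0<\theta<1$, the complex interpolation norm $[X_0,X_1]_\theta$ is
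$$\|x\|_\theta=\inf_{F\text{ admissible},\ F(\theta)=x}\ \sup_{t\in\mathbb R}\max\{\|F(it)\|_{X_0},\|F(1+it)\|_{X_1}\}.$$
We use the following standard fact [2, Lemma 4.3.2], also for scalar functions. There are probability measures $\nu_0,\nu_1$ on $\mathbb R$, depending only on $\theta$, such that every admissible $F$ satisfies
$$\|F(\theta)\|_\theta\le\Big(\int\|F(it)\|_{X_0}\,d\nu_0\Big)^{1-\theta}\Big(\int\|F(1+it)\|_{X_1}\,d\nu_1\Big)^\theta.\tag{2}$$
Put
$$\rho_\theta=m^{-1/2}+(m\Lambda)^{-\theta/2}.$$

**Theorem 3.1.** *Suppose the norm is $[X_0,X_1]_\theta$ with $X_1$ Euclidean. Then $O(m)$ samples suffice for identity or closeness testing whenever $\epsilon\ge C_\theta\rho_\theta$.*

The Schatten-$p$ norm interpolates between the trace norm and the Frobenius norm $\|\cdot\|_F$ with $\theta=2/q$. This gives the testing upper bounds in the last row of Table 1.

Section 4 needs a weighted version of the theorem. For $c\in\mathbb R_+^n$, write $|v|_c=\sum_jc_j|v_j|$.

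**Definition.** A seminorm $N$ on $\mathbb R^n$ is *$\theta$-dominated with weights $c$* if the following holds. There are vectors $\psi_{j,t}$ in the unit ball of a complex Hilbert space, continuous in $t$, such that every admissible $\mathbb C^n$-valued $F$ with $F(\theta)$ real satisfies
$$N(F(\theta))\le\Big(\int|F(it)|_c\,d\nu_0\Big)^{1-\theta}\Big(\int\Big\|\sum_jF_j(1+it)\psi_{j,t}\Big\|^2d\nu_1\Big)^{\theta/2}.\tag{3}$$

Let $\psi_j$ be the function $t\mapsto\psi_{j,t}$, with the $L_2(\nu_1)$ norm. We work in the real span of the $\psi_j$, which is a finite-dimensional Euclidean space. Write $\Psi v=\sum_jv_j\psi_j$, and for a distribution $P$ write $\Sigma_P=\sum_jP_j\psi_j\psi_j^\top$. Constant functions in (3) give
$$N(v)\le|v|_c^{1-\theta}\|\Psi v\|^\theta.\tag{4}$$

The key step is to find an inner product, adapted to $P$, that controls $N$ and has little noise under $P$.

**Lemma 3.1.** *Let $N$ be $\theta$-dominated with weights $c$, and let $\sum_jP_jc_j^2\le L$. There is an operator $0\preceq\Gamma\preceq\Lambda I$ with $\|\Gamma^{1/2}\Sigma_P\Gamma^{1/2}\|_F\le1$ such that, for all $v\in\mathbb R^n$,*
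$$N(v)^2\le C_{\theta,L}\,\rho_\theta^2\big(m\|\Gamma^{1/2}\Psi v\|^2+|v|_c^2\big).$$

By the minimax theorem, it suffices to handle one random $v$ at a time. Duality splits $v$ into a part with small covariance relative to $P$ and a part with small image under $\Psi$. Inequality (4) handles the second part. For the first, we apply (3) to complex powers of the covariance bound. This treats all its eigenvalues together and avoids a logarithm at $p=4/3$.

Inner products now take the place of collisions. Given independent copies $Y_1,\dots,Y_m,Y_1',\dots,Y_m'$ of a Euclidean random vector $Y$, the *collision test* computes
$$U=\frac1{m^2}\sum_{k,l}\langle Y_k,Y_l'\rangle,\qquad V=\frac1{m^2}\sum_{k,l}\langle Y_k,Y_l'\rangle^2.$$
It accepts if $U\le10/m$ and $V\le100$. The check on $V$ catches alternatives that make $U$ noisy.

**Lemma 3.2.** *Suppose $\|Y\|^2\le m$ always. If $\mathbb EY=0$ and $\|\mathbb EYY^\top\|_F\le1$, the collision test accepts with probability at least $0.98$. If $m\|\mathbb EY\|^2\ge10^6$, it rejects with probability at least $0.99$.*

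> **Algorithm 1.** *On input $m$, $L\ge1$, and a $\theta$-dominated seminorm with weights $c$:*
>
> 1. Let $P$ be the empirical distribution of $\Lambda^2$ samples from $B$. Reject if $\sum_jP_jc_j^2>100L$.
> 2. Draw $m$ pairs $(J,J')\sim A\times B$. Reject if the average of $\min\{c_J,m\}+\min\{c_{J'},m\}$ exceeds $200L$.
> 3. Take $\Gamma$ from Lemma 3.1, applied with $100L$.
> 4. Using fresh pairs, run the collision test on $Y=\frac15\Gamma^{1/2}(\psi_J-\psi_{J'})$.

An identity tester simulates the samples from $B$, and a closeness tester has $\Lambda^2=m$. Both therefore draw $O(m)$ samples.

**Lemma 3.3.** *Write $A-B=v'+v''$, where $v''$ is the restriction of $A-B$ to $\{j:c_j>m\}$. For some $C=C(\theta,L)$, Algorithm 1 behaves as follows.*

1. *If $A=B$ and $\sum_jB_jc_j^2\le L$, it accepts with probability at least $0.9$.*
2. *It rejects with probability at least $0.9$ unless $\|v''\|_1\le C/m$ and $N(v')\le C\rho_\theta$.*

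## 4. Testing in Lattice Norms

### 4.1 Upper Bounds

**Theorem 4.1.** *Let $1<p<2\le r<\infty$. In every $p$-convex, $r$-concave lattice norm, $O(m)$ samples suffice for identity or closeness testing whenever*
$$\epsilon\ge C_{p,r}\big(m^{-1/2}+m^{-1/q}\Lambda^{-1/s}\big).$$

The plan is to bound each coordinate of $\Phi(A-B)$ by a geometric mean of two factors. The first can be estimated to accuracy $m^{-1/2}$ in a typical coordinate. The second can be tested by Algorithm 1.

An $r$-concave norm is also $s$-concave [12, Proposition 1.d.5]. Set
$$\gamma=\frac1p-\frac1s,\qquad\lambda=1-\frac2q+\frac2s\in(0,1],\qquad\theta=\frac2{s\lambda}\in(0,1).$$
These satisfy
$$\frac{\lambda\theta}2=\frac1s,\qquad\lambda(1-\theta)+\frac{1-\lambda}2=\gamma.\tag{5}$$
We use a factorization due to Pisier [14].

**Lemma 4.1.** *There is a lattice norm $Z$ with the following two properties. If $z,\mu\ge0$, $\|z\|_Z\le1$ and $\|\mu\|_1\le1$, then $\|z^\gamma\mu^{1/s}\|\le1$. Conversely, if $\|x\|\le1$, then $|x|=z^\gamma\mu^{1/s}$ for some such $z$ and some probability vector $\mu$.*

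Factor each $|\phi_j|=z_j^\gamma\mu_j^{1/s}$ in this way.

**Lemma 4.2.** *There are random vectors $\sigma_j,\sigma_j'\in\mathbb C^d$, with entries of modulus at most $1$ and vanishing where $\phi_j$ does, such that $|\Phi v|\le a(v)^{1-\lambda}b(v)^\lambda$ for all $v$, where*
$$a(v)=\mathbb E_\sigma\Big|\sum_jv_j\sigma_jz_j^{1/2}\Big|,\qquad b(v)=\mathbb E_{\sigma'}\Big|\sum_jv_j\sigma_j'z_j^{1-\theta}\mu_j^{\theta/2}\Big|.$$

Both $a(v)$ and $b(v)$ lie in $\mathbb R_+^d$, and each of their coordinates is a seminorm in $v$. Let $W$ be the lattice norm with unit ball
$$\{x:\ |x|\le z^{1-\theta}\mu^{\theta/2}\text{ for some }z,\mu\ge0\text{ with }\|z\|_Z\le1,\ \|\mu\|_1\le1\}.$$
This set is convex because $z^{1-\theta}\mu^{\theta/2}$ is jointly concave.

**Lemma 4.3.** *For every vector $w\ge1$, the seminorm $N_w(v)=\|w^{\theta/2}b(v)\|_W$ is $\theta$-dominated with weights $c_j=\|w\mu_j\|_1^{\theta/(2-2\theta)}$.*

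We cannot require every coordinate of the estimate of $a(A-B)$ to be small, since a union bound would depend on $d$. Instead, coordinates that look suspicious receive extra weight in a second round.

> **Algorithm 2.** *On input $m$, with $L$ a large constant depending on $p,r$:*
>
> 1. Form empirical distributions $\hat A,\hat B$ from $m$ samples each. Let $\hat y=\sum_j(\hat A_j+\hat B_j)z_j$.
> 2. Let $\zeta=1+\sqrt m\,a(\hat A-\hat B)/\sqrt{\hat y}$, with $0/0=0$. Let $w=\zeta^{s(1-\lambda)}$.
> 3. Run Algorithm 1 for $N_w$ on fresh samples.

### 4.2 Lower Bounds

**Theorem 4.2.** *For every $m$ there are vectors in the unit ball of $\ell_p(\ell_r)$, in some dimension, for which no tester using $m$ samples from each unknown distribution succeeds at distance*
$$c\,\big(m^{-1/2}+m^{-1/q}\Lambda^{-1/s}\big).$$
*Here $c>0$ is an absolute constant. This holds for uniformity testing with $\Lambda=m$ and for closeness testing with $\Lambda=\sqrt m$. For $s=q$, the space $\ell_p$ suffices.*

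We use about $m$ blocks, each hiding one of $D$ parity functions. A parity is invisible unless the samples in its block are linearly dependent, so $D\approx m$ conceals all of them. In closeness testing we add decoy blocks, which produce dependencies even when $A=B$. Then $D\approx\sqrt m$ suffices.

In the standard basis, the hidden perturbation has norm about $m^{-1/q}D^{-1/q}$. In a Fourier basis it is concentrated on one entry per row, and has norm about $m^{-1/q}D^{-1/r}$. The two are equal at $r=q$, which explains the transition.

Diagonal matrices embed $\ell_p$ in the Schatten-$p$ norm, so the case $s=q$ also gives the Schatten lower bounds.

## 5. Distribution Learning

The learning column of Table 1 is standard. We include it for comparison.

**Theorem 5.1.** *In each row of Table 1, learning takes $\Theta(\epsilon^{-q})$ samples.*

*Proof.* In a lattice, take vectors $x_1,\dots,x_m$ of norm at most $1$ and random signs $\eta_l$. Concavity, Khintchine's inequality and convexity give
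$$\mathbb E\Big\|\sum\eta_lx_l\Big\|\le\Big\|\Big(\mathbb E\big|\sum\eta_lx_l\big|^r\Big)^{1/r}\Big\|\le\sqrt r\,\Big\|\Big(\sum|x_l|^p\Big)^{1/p}\Big\|\le\sqrt r\,m^{1/p}.$$
By symmetrization, $\mathbb E\|\Phi(\hat A-A)\|\le2\sqrt r\,m^{-1/q}$.

For Schatten norms, the proof of Theorem 3.1 gives (4) with $N(v)=\|\Phi v\|/2$, unit weights and $\theta=2/q$. Since $\mathbb E\|\Psi(\hat A-A)\|^2\le1/m$, the expected error is again $O(m^{-1/q})$. Markov's inequality completes both upper bounds.

Every row contains $\ell_p$, where $\Omega(\epsilon^{-q})$ samples are necessary [17]. ∎

## 6. Prior and Future Work

### 6.1 Discussion of Prior Work

Waggoner [17] treated the standard basis of $\ell_p$ with a uniform reference. Chhor and Carpentier [7] found the rate for every reference when $1\le p\le2$, extending Valiant and Valiant [16]. They also treated vectors with independent Bernoulli or Poisson coordinates. Kotekal, Chhor and Gao [11] treated $\ell_\infty$. These results concern multinomial or product structure, whereas our vectors are arbitrary.

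The closest general result is due to Bun, Desai and Ferreira Pinto [5]. For a class of Boolean distinguishers, they bound identity testing above by the sample size at which Rademacher complexity becomes small, and below by its square root. For our classes, the analogous upper bound is the learning cost $\epsilon^{-q}$, and we know of no better published bound for arbitrary vectors. Table 1 improves on it polynomially for all $1<p<2\le r<\infty$. For $q\ge4$, every identity exponent in $[q/2,q)$ occurs.

Euclidean distance between mean vectors is the maximum mean discrepancy [9]. Blanchard and Fermanian [4] give covariance-dependent bounds for testing it, and the statistic $U$ is standard in this literature.

### 6.2 Bounds and Algorithms via Conversions

Several of our steps adapt known conversions to $\ell_2$. Inequality (4) extends the norm inequality used in [17]. Choosing the inner product from reference samples follows the flattening of Diakonikolas and Kane [8] and spectrally regularized kernel tests [10]. Blais, Canonne and Gur [3] used real interpolation to describe the $\ell_1$ difficulty of a reference distribution. The norms of Theorem 3.1 are Pisier's $\theta$-Hilbertian norms [14].

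The lower bound is a structured version of Paninski's construction [13]. Its decoys play the role of the heavy elements in [1, 6, 15]. The new steps are Lemma 3.1, the random reweighting in Algorithm 2, and decoys that mask linear dependencies of every order.

### 6.3 Future Work

Our bounds are worst-case over each class, and particular norms can be easier. We also make no claim about running time, which depends on the cost of finding $\Gamma$.

The main question left open is whether (1) is an upper bound in every normed space of type $p$ and cotype $r$. Our proofs need either a lattice structure or interpolation with a Euclidean norm.

# Appendix

The symbol $\lesssim$ hides constants depending only on $p,r,\theta,L$.

## A. Preliminaries

We first prove the finite-dimensional form of Pisier's factorization that we need.

**Proof of Lemma 4.1.** Define
$$\|z\|_Z=\sup\big\{\big\||z|^\gamma\mu^{1/s}\big\|^{1/\gamma}:\ \mu\ge0,\ \|\mu\|_1\le1\big\}.$$
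The first property is immediate. By $p$-convexity, $u\mapsto\||u|^{1/p}\|^p$ is a lattice norm, so it equals $\sup_{g\in K}\langle g,|u|\rangle$ for a set $K$ of nonnegative vectors. Since $p\gamma+p/s=1$, optimizing over $\mu$ by Hölder's inequality gives
$$\|z\|_Z=\sup_{g\in K}\langle g^{1/(p\gamma)},|z|\rangle.$$
Thus $Z$ is a lattice norm.

For the converse we may assume $\|x\|=1$. On $\mathbb R_+^d$, the function $H(u)=\|u^{1/s}x\|^s$ is monotone and homogeneous of degree one. It is concave by $s$-concavity. A supergradient $\mu$ at the all-ones vector is therefore a probability vector with $H(u)\le\langle\mu,u\rangle$ for all $u\ge0$. Taking $u$ to be a basis vector shows that $\mu>0$ on the support of $x$.

Put $z=(|x|\mu^{-1/s})^{1/\gamma}$ on that support and $z=0$ elsewhere. Given $\mu'\ge0$ with $\|\mu'\|_1\le1$, take $u=\mu'/\mu$ on the support and $u=0$ elsewhere. Then $\|z^\gamma\mu'^{1/s}\|^s=H(u)\le1$, so $\|z\|_Z\le1$. ∎

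We will also use that, for $x,y\ge0$,
$$\big\|x^\lambda y^{(1-\lambda)/2}\big\|\le\|x\|_W^\lambda\,\|y\|_Z^{(1-\lambda)/2}.\tag{6}$$
To see this, normalize both norms on the right to $1$ and write $x\le z^{1-\theta}\mu^{\theta/2}$. By (5) and the weighted AM–GM inequality, $x^\lambda y^{(1-\lambda)/2}\le\bar z^\gamma\mu^{1/s}$ for a convex combination $\bar z$ of $z$ and $y$. Now apply Lemma 4.1.

## B. Testing in Interpolated Norms

### B.1 Choosing the inner product

**Proof of Lemma 3.1.** Let $\Delta=\operatorname{diag}(\sqrt{P_j})$ and $T=\Psi\Delta$. Then $TT^\top=\Sigma_P$ has trace at most $1$. The operators allowed by the lemma form the compact convex set
$$\mathcal K=\{\Gamma:\ 0\preceq\Gamma\preceq\Lambda I,\ \|T^\top\Gamma T\|_F\le1\}.$$
Let $v$ be any finitely supported random vector in $\mathbb R^n$, and put
$$R=\mathbb E(\Psi v)(\Psi v)^\top,\qquad h=\max_{\Gamma\in\mathcal K}\operatorname{tr}(\Gamma R),\qquad u=mh+\mathbb E|v|_c^2.$$
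We will prove
$$\mathbb EN(v)^2\lesssim\rho_\theta^2\,u.\tag{7}$$
The inequality in the lemma is affine in $\Gamma$. So (7) and the minimax theorem give one $\Gamma$ that works for any prescribed finite set of vectors. Compactness of $\mathcal K$ then gives one that works for all vectors.

*Splitting $R$.* The Frobenius constraint holds strictly at $\Gamma=0$. Lagrange duality gives $\eta\ge0$ such that
$$h=\eta+\max_{0\preceq\Gamma\preceq\Lambda I}\ \min_{\|S\|_F\le\eta}\operatorname{tr}\big(\Gamma(R-TST^\top)\big),$$
where $S$ ranges over symmetric matrices. Exchanging the maximum and minimum yields an $S$ with $h=\eta+\Lambda\operatorname{tr}R_0$, where $R_0$ is the positive part of $R-TST^\top$. In particular, $\|S\|_F\le h$ and $\operatorname{tr}R_0\le h/\Lambda$.

Let $S_1$ be the spectral part of $S$ with eigenvalues greater than $h/\Lambda$. It has rank at most $\Lambda^2$, and hence trace at most $\Lambda h$. Put
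$$R_1=TS_1T^\top,\qquad R_2=R_0+(h/\Lambda)\Sigma_P.$$
Then $R\preceq R_1+R_2$ and $\operatorname{tr}R_2\le2h/\Lambda$.

*Splitting $v$.* Let $Q$ be the pseudoinverse of $R_1+R_2$, and define
$$f=S_1T^\top Q\Psi v,\qquad v^{(1)}=\Delta f,\qquad v^{(2)}=v-v^{(1)}.$$
Almost surely $\Psi v$ lies in the range of $R_1+R_2$, so $\Psi v^{(2)}=R_2Q\Psi v$. We have $QRQ\preceq Q$, and both $Q^{1/2}TS_1^{1/2}$ and $Q^{1/2}R_2^{1/2}$ are contractions. Therefore
$$\mathbb Eff^\top\preceq S_1,\qquad\mathbb E\|\Psi v^{(2)}\|^2\le\operatorname{tr}R_2\le\frac{2u}{m\Lambda}.$$

*The second part.* By Cauchy–Schwarz, $|\Delta g|_c^2\le L\|g\|_2^2$ for all $g\in\mathbb C^n$. Since $\Lambda\le m$, we get $\mathbb E|v^{(1)}|_c^2\le L\Lambda h\le Lu$, and so $\mathbb E|v^{(2)}|_c^2\lesssim u$. Inequality (4) and Hölder's inequality give
$$\mathbb EN(v^{(2)})^2\lesssim u\,(m\Lambda)^{-\theta}.$$

*The first part.* The vector $f$ lies in the range of $S_1$. Taking powers on that range, let
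$$g(\xi)=S_1^{(\theta-\xi)/(2-2\theta)}f,\qquad F(\xi)=\Delta g(\xi).$$
Then $F$ is admissible and $F(\theta)=v^{(1)}$. On the left boundary,
$$\mathbb E|F(it)|_c^2\le L\,\mathbb E\|g(it)\|_2^2\le L\operatorname{tr}S_1^{1/(1-\theta)}.$$
On the right boundary, $\mathbb E\,g(1+it)g(1+it)^*\preceq I$, so
$$\mathbb E\Big\|\sum_jF_j(1+it)\psi_{j,t}\Big\|^2\le\sum_jP_j\|\psi_{j,t}\|^2\le1.$$
By (3), Hölder's inequality, and the rank and Frobenius bounds on $S_1$,
$$\mathbb EN(v^{(1)})^2\lesssim\big(\operatorname{tr}S_1^{1/(1-\theta)}\big)^{1-\theta}\le h\max\{1,\Lambda^{1-2\theta}\}.$$
Finally, $h\le u/m$ and $\Lambda^{1-2\theta}/m\le(m\Lambda)^{-\theta}$. Adding the two parts proves (7). ∎

### B.2 Analysis of the tester

**Proof of Lemma 3.2.** Let $S=\mathbb EYY^\top$ and $h=\|S\|_F$, so that $\mathbb EV=h^2$. If $\mathbb EY=0$, then also $\mathbb EU^2=h^2/m^2$. Markov's inequality gives the first claim.

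For a symmetric function $K$, the average of $K(Y_k,Y_l')$ over all $k,l$ has variance at most
$$\frac{\mathbb EK(Y,Y')^2}{m^2}+\frac2m\,\mathbb E\big(\mathbb E[K(Y,Y')\mid Y]\big)^2.$$
For $V$, we have $\mathbb E\langle Y,Y'\rangle^4\le m^2h^2$. The conditional mean $\langle Y,SY\rangle$ lies in $[0,mh]$ and has expectation $h^2$. Hence $\operatorname{Var}V\le h^2+2h^3$. If $h\ge1000$, Chebyshev's inequality gives $\Pr[V\le100]\le0.01$.

If $h<1000$, let $x=m\|\mathbb EY\|^2\ge10^6$. Then $mU$ has mean $x$ and variance at most $h^2+2hx$. Chebyshev's inequality gives $\Pr[mU\le10]\le0.01$. ∎

**Proof of Lemma 3.3.** (1) By Markov's inequality, Steps 1 and 2 each reject with probability at most $0.01$. Since $\mathbb E\|\Sigma_P-\Sigma_B\|_F^2\le\Lambda^{-2}$, we have $\|\Sigma_P-\Sigma_B\|_F\le10/\Lambda$ with probability at least $0.99$. On that event, whichever $\Gamma$ is chosen,
$$\|\Gamma^{1/2}\Sigma_B\Gamma^{1/2}\|_F\le1+\Lambda\cdot\frac{10}\Lambda=11.$$
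Conditionally on $P$, we have $\mathbb EY=0$, $\|Y\|^2\le m$ and $\mathbb EYY^\top\preceq\frac2{25}\Gamma^{1/2}\Sigma_B\Gamma^{1/2}$. So Lemma 3.2 applies, and the total rejection probability is at most $0.05$.

(2) Let $\tau=\sum_j(A_j+B_j)\min\{c_j,m\}$. The average in Step 2 has mean $\tau$ and variance at most $2\tau$. So the algorithm rejects with probability at least $0.9$ if $\tau$ exceeds a suitable constant $C_1(L)$.

Otherwise $|v'|_c\le C_1$ and $\|v''\|_1\le C_1/m$. Fix any $P$ that passes Step 1. Then
$$m\|\Gamma^{1/2}\Psi v''\|^2\le m\Lambda\|v''\|_1^2\le C_1^2.$$
If $N(v')>C\rho_\theta$ with $C\ge C_1$ large enough, Lemma 3.1 forces $\sqrt m\,\|\Gamma^{1/2}\Psi v'\|\ge5000+C_1$. Hence $m\|\mathbb EY\|^2\ge10^6$, and Lemma 3.2 applies. ∎

**Proof of Theorem 3.1.** Choose admissible functions $G_j$ with $G_j(\theta)=\phi_j$ and boundary norms at most $2$. Apply (2) to $\sum_jF_jG_j$. This shows that $N(v)=\|\Phi v\|/2$ satisfies (3) with $c_j=1$ and $\psi_{j,t}=G_j(1+it)/2$. Now use Lemma 3.3 with $L=1$, noting that $v''=0$. ∎

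## C. Testing in Lattice Norms

### C.1 Upper Bounds (sufficient)

In the analytic functions below, the $j$th term is defined to be zero at coordinates where $\phi_j$ vanishes. At all other coordinates, $z_j$ and $\mu_j$ are positive.

**Proof of Lemma 4.2.** If $\lambda=1$, take $\sigma_j=\sigma_j'=\operatorname{sgn}\phi_j$. Otherwise let
$$G(\xi)=\sum_jv_j\operatorname{sgn}(\phi_j)\,z_j^{(1-\xi)/2}\big(z_j^{1-\theta}\mu_j^{\theta/2}\big)^\xi.$$
By (5), $G(\lambda)=\Phi v$. Apply (2), with parameter $\lambda$, to each coordinate. The vectors $\sigma_j$ and $\sigma_j'$ collect the signs and phases on the left and right boundaries, with $t$ drawn from the corresponding measure. They do not depend on $v$. ∎

**Proof of Lemma 4.3.** Put $\tilde z_j=c_jz_j$ and $\tilde\mu_j=w\mu_j/\|w\mu_j\|_1$. Then $\|\tilde z_j\|_Z\le c_j$, $\|\tilde\mu_j\|_1=1$, and
$$\tilde z_j^{1-\theta}\tilde\mu_j^{\theta/2}=w^{\theta/2}z_j^{1-\theta}\mu_j^{\theta/2}.$$
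Given an admissible $F$, let $G(\xi)=\sum_jF_j(\xi)\sigma_j'\tilde z_j^{1-\xi}\tilde\mu_j^{\xi/2}$. Apply (2) to each coordinate, average over $\sigma'$, and use Hölder's and Jensen's inequalities. This gives
$$w^{\theta/2}b(F(\theta))\le\Big(\int\sum_j|F_j(it)|\,\tilde z_j\,d\nu_0\Big)^{1-\theta}\Big(\int\mathbb E_{\sigma'}|G(1+it)|^2\,d\nu_1\Big)^{\theta/2}.$$
The first integral has $Z$-norm at most $\int|F(it)|_c\,d\nu_0$. The $\ell_1$ norm of the second equals the second integral in (3), with
$$\psi_{j,t}=\sigma_j'\,\tilde z_j^{-it}\,\tilde\mu_j^{(1+it)/2}.$$
These vectors have norm at most $1$ in the Hilbert space of square-integrable random vectors in $\mathbb C^d$. The definition of $W$ now gives (3). ∎

**Proof of Theorem 4.1.** Write $v=A-B$ and $\hat v=\hat A-\hat B$.

*Suppose $A=B$.* Pair the first-round samples, one from each distribution, and condition on the unordered pairs. This fixes $\hat y$. For a fixed coordinate $\omega$ and fixed $\sigma$, the quantity
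$$m\sum_j\hat v_j\sigma_j(\omega)z_j(\omega)^{1/2}$$
is a sum of $m$ terms with independent random signs. The squared moduli of the terms total at most $2m\hat y(\omega)$. Khintchine's inequality, and Jensen's inequality over $\sigma$, give $\mathbb E\zeta(\omega)^k\le C_k$ for every $k\ge1$, uniformly in $\omega$.

Take $k=\max\{1,\theta/(1-\theta)\}$. Since $w\ge1$ and $\mu_j$ is a probability vector,
$$\mathbb Ec_j^2\le\mathbb E\|w\mu_j\|_1^k\le\sum_\omega\mu_j(\omega)\,\mathbb Ew(\omega)^k\lesssim1.$$
For $L$ large enough, $\sum_jB_jc_j^2\le L$ therefore holds with probability at least $0.9$. By Lemma 3.3, Algorithm 2 accepts with probability at least $0.81$.

*Suppose $\|\Phi v\|\ge\epsilon$.* Let $y=\sum_j(A_j+B_j)z_j$. Independence of the samples gives $\mathbb E\,a(v-\hat v)^2\le y/m$ coordinatewise. So each coordinate belongs, with probability at least $0.99$, to the random set
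$$E=\big\{\omega:\ a(v-\hat v)(\omega)\le10\sqrt{y(\omega)/m}\big\}.$$
Choose $x^*\ge0$ of dual norm one with $\langle x^*,|\Phi v|\rangle=\|\Phi v\|$. Markov's inequality for $\langle x^*,\mathbf 1_{E^c}|\Phi v|\rangle$ shows that, with probability at least $0.98$,
$$\|\mathbf 1_E\Phi v\|\ge\tfrac12\|\Phi v\|.\tag{8}$$
Fix a first round satisfying (8), and split $v=v'+v''$ as in Lemma 3.3. The second round rejects with probability at least $0.9$ unless
$$\|v''\|_1\lesssim1/m\qquad\text{and}\qquad N_w(v')\lesssim\rho_\theta.\tag{9}$$
We show that (9) is impossible.

Assume (9). Since $|v_j''|\le A_j+B_j$, Cauchy–Schwarz gives $a(v'')\le\sqrt{\|v''\|_1\,y}\lesssim\sqrt{y/m}$. Therefore, on $E$,
$$a(v')\le a(\hat v)+a(v-\hat v)+a(v'')\lesssim\zeta\sqrt{(y+\hat y)/m}.$$
By (5), $\zeta^{1-\lambda}=w^{\lambda\theta/2}$. Lemma 4.2 thus gives
$$\mathbf 1_E|\Phi v'|\lesssim m^{-(1-\lambda)/2}\,(y+\hat y)^{(1-\lambda)/2}\,\big(w^{\theta/2}b(v')\big)^\lambda.$$
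We have $\|y+\hat y\|_Z\le4$ and $\|\Phi v''\|\le\|v''\|_1$. Combining (6), (8) and (9),
$$\|\Phi v\|\lesssim m^{-(1-\lambda)/2}\rho_\theta^\lambda+\frac1m\lesssim m^{-1/2}+m^{-(1/q-1/s)}(m\Lambda)^{-1/s}.$$
The right side equals (1). This contradicts $\|\Phi v\|\ge\epsilon$ when $C_{p,r}$ is large enough. So the algorithm rejects with probability at least $0.98\cdot0.9>2/3$. ∎

### C.2 Lower Bounds (necessary)

**Proof of Theorem 4.2.** It suffices to treat the two terms separately. For the first, take two outcomes with opposite unit vectors. Distinguishing a fair coin from one of bias $\epsilon$ requires $\Omega(\epsilon^{-2})$ samples.

For the second, let $k=30m$. Let $D=2^\kappa$ be the least power of two with $D\ge100k$ for uniformity, or with $D\ge20\sqrt k$ for closeness. In both cases $D=\Theta(\Lambda)$. The outcomes are the triples
$$(l,x,b)\in[k]\times\mathbb F_2^\kappa\times\{\pm1\}.$$
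Write $\chi_g(x)=(-1)^{\langle g,x\rangle}$.

*The distributions.* The block $l$ is always uniform. Within a block, $(x,b)$ has one of three kinds of law. The parameters of these laws are drawn once, independently for each block.

- **Blank:** $x$ and $b$ are uniform and independent.
- **Signed:** the block has a uniformly random $g\in\mathbb F_2^\kappa$. Then $x$ is uniform and $b=\chi_g(x)$.
- **Decoy:** the block has an integer $e\ge0$, chosen with probability $2^{-e-1}$, and a uniformly random $\kappa\times e$ matrix $H$ over $\mathbb F_2$. Then $x=Hu$ for a fresh uniform $u\in\mathbb F_2^e$, and $b$ is an independent uniform sign.

For uniformity, all blocks of $A$ are blank in the null case and signed in the alternative.

For closeness, each block of $A$ is independently a decoy with probability $1/2$. The remaining blocks are blank in the null case and signed in the alternative. We obtain $B$ from $A$ by flipping $b$, so $A=B$ in the null case. Samples from $B$ can be simulated from samples from $A$.

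In both problems, it is therefore enough to consider $2m$ samples from $A$. In the alternative, at least $k/4$ blocks are signed, except with probability at most $\exp(-k/8)<0.03$.

*The distance.* Suppose at least $k/4$ blocks are signed. If $s=q$, use the standard basis of $\ell_p$, which is $\ell_p(\ell_r)$ with one column. In a signed block, all $2D$ entries of $|A-B|$ are at least $1/(2kD)$. The distance is thus at least $\frac14(kD)^{-1/q}$.

If $s=r>q$, let $\phi_{(l,x,b)}$ be the $k\times D$ matrix whose $l$th row is $bD^{-1/r}(\chi_g(x))_g$ and whose other rows vanish. It has norm $1$. By orthogonality of characters, each signed block gives its row of $\Phi(A-B)$ an entry of size at least $k^{-1}D^{-1/r}$. The distance is thus at least $\frac14k^{-1/q}D^{-1/r}$.

In either case the distance is $\Omega(m^{-1/q}\Lambda^{-1/s})$.

*One block.* Suppose a block receives $t$ samples. Write $\mathbf x$ for the $\kappa\times t$ matrix of their $x$-values and $\mathbf b$ for their signs. Average over the block's kind and parameters. Then $\mathbf x$ has the same law $\pi$ in the null case and the alternative. In the null case, $\mathbf b$ is uniform and independent of $\mathbf x$.

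If $\mathbf x$ has independent columns, then $\mathbf b$ is uniform in the alternative as well. By a union bound over subsets of columns, at most $2^tD^{t-1}$ matrices have dependent columns.

For each such $\mathbf x$, the two probabilities of $(\mathbf x,\mathbf b)$ differ by at most $D^{-t}|\beta(\mathbf b)-2^{-t}|$, where $\beta$ is the law of $\mathbf b$ given $\mathbf x$ in a signed block. Since $\sum_{\mathbf b}(\beta(\mathbf b)-2^{-t})^2\le1$, the chi-squared divergence of the alternative from the null satisfies
$$\chi^2\le\sum_{\mathbf x\text{ dependent}}\frac{2^tD^{-2t}}{\pi(\mathbf x)}.\tag{10}$$
For uniformity, $\pi(\mathbf x)=D^{-t}$, so $\chi^2\le4^t/D$.

For closeness, let $\mathbf x$ have rank $e<t$, and note that $2^e\le D$. There are $|GL_e(\mathbb F_2)|\ge2^{e^2}/4$ matrices $\mathbf u$ of size $e\times t$ with the same row space as $\mathbf x$. For each of them, exactly one $H$ satisfies $H\mathbf u=\mathbf x$. Counting only decoys with this value of $e$,
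$$\pi(\mathbf x)\ge2^{-e-2}\cdot\frac{2^{e^2-et}}4\,D^{-e}=2^{-e-4}D^{-t}\Big(\frac D{2^e}\Big)^{t-e}\ge\frac{D^{1-t}}{4^{t+1}}.$$
Now (10) gives $\chi^2\le4\cdot16^t/D^2$. By the choice of $D$, in both problems
$$\chi^2\le\frac{16^t}{100k}.$$

*All blocks.* The block labels have the same law in both cases, and the blocks are independent given the labels. Each block receives $t\sim\mathrm{Bin}(2m,1/k)$ samples, so $\mathbb E16^t=(1+15/k)^{2m}<3$. Relative entropy is additive over the blocks and is at most $\chi^2$ in each. Its total is therefore at most $0.03$.

By Pinsker's inequality, the two laws of the samples are within total variation distance $0.13$. A successful tester would have acceptance probabilities differing by at least $1/3-0.03$, which is a contradiction. ∎
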